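\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\def\bfm#1{\boldsymbol{#1}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf On the Region of Error Exponents for a BSC\\
with Noiseless Feedback at Zero Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
{\bf Abstract}--Each of $M$ messages sent over a binary symmetric channel with
noiseless feedback is assigned its own positive error exponent, and a graph
specifies which pairs of messages the receiver must tell apart. For every finite
graph we find all vectors of exponents achievable by fixed-length codes. Besides
the classical restriction for two messages, there is one restriction for each odd
cycle, and no other. For ordinary decoding (the complete graph), only the three
largest exponents matter. The best exponent common to all messages depends only
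on the length of the shortest odd cycle, even when $M$ grows subexponentially.
The triangle gives the Berlekamp--Burnashev exponent.
\end{quotation}
\begin{quotation}\small
{\it Key words:} reliability function, noiseless feedback, unequal error
protection, side information, odd cycles.
\end{quotation}

\section{Introduction and Main Results}

One of the messages $\theta_1,\ldots,\theta_M$ is sent in $n$ uses of the channel
$\mathrm{BSC}(p)$, $0<p<1/2$, $q=1-p$, whose past outputs are known to the
transmitter. We write inputs and outputs as $\pm1$, so that the transition
probabilities are
$$
W(y|x)=\frac{e^{\beta xy}}{2\cosh\beta},\qquad \beta=\frac12\ln\frac qp .
$$
A transmission method assigns to each instant $k$ and each past output
$\bfm y^{k-1}$ a \emph{partition}
$\sigma_k=\sigma_k(\bfm y^{k-1})\in\{-1,1\}^M$. If $\theta_i$ is the true message,
the symbol $\sigma_k(i)$ is sent. Let $P_i(\bfm y^k)$ be the probability of the
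output $\bfm y^k$ given $\theta_i$. For $|t|\le1$ put
\begin{equation}\label{G}
G(t)=-\ln\bigl(p^{(1-t)/2}q^{(1+t)/2}+p^{(1+t)/2}q^{(1-t)/2}\bigr)
=\ln\frac{\cosh\beta}{\cosh\beta t}.
\end{equation}

Let $F_M(p)$ be the best error exponent for $M$ equiprobable messages, and let
$F(0,p)$ be the reliability function at zero rate. Then
\begin{equation}\label{BB}
F_2(p)=G(0),\qquad F_3(p)=F_4(p)=\ldots=F(0,p)=G(1/3).
\end{equation}
These formulas go back to Berlekamp \cite{Ber}. The inequality
$F_3(p)\le G(1/3)$ is the main result of Burnashev \cite{Bur22}, where its history
is described. Thus a third message costs something, while further messages cost
nothing.

We determine how far the converse of \cite{Bur22} extends when two features of
the problem are removed: that all messages are equally protected, and that all
pairs of messages must be distinguished.

Let $\Gamma$ be a graph on $\{1,\ldots,M\}$. Throughout, graphs are simple and have
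no isolated vertices. After the instant $n$ the receiver names an
\emph{independent} set $L(\bfm y^n)$ of $\Gamma$, i.e., a set containing no edge.
The error probability of the message $\theta_i$ is
$$
\varepsilon_i=\sum_{\bfm y^n:\ i\notin L(\bfm y^n)}P_i(\bfm y^n).
$$
For the complete graph this is ordinary decoding. A general graph describes side
information, as in \cite{Wit}: the receiver, but not the transmitter, knows an
edge containing the true message and must choose between its ends. The two
formulations have the same error probabilities up to a factor $M$. Indeed, given
$L$, one chooses the end lying in $L$; given a test for each edge, one takes for
$L$ the vertices that win all their tests.

We call a vector $\bfm E=(E_1,\ldots,E_M)$ \emph{achievable} if there are methods
of lengths $n=1,2,\ldots$ with $\varepsilon_i\le e^{-nE_i+o(n)}$ for all $i$.
Introduce the function
\begin{equation}\label{c}
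c(t)=G(t)-(1+t)G'(t)=G(t)+\beta(1+t)\tanh\beta t,\qquad |t|\le1 .
\end{equation}
It equals the binary divergence $D(u\|p)$ at $u=(1+\tanh\beta t)/2$. The pairs
$(c(t),c(-t))$ form Hoeffding's trade-off curve for two hypotheses \cite{Hoe},
which feedback does not improve \cite{Hay}.

Our main result describes all achievable vectors with positive entries.

\medskip
{\bf Theorem 1.} {\it A vector $\bfm E$ with positive entries is achievable for
$\Gamma$ if and only if the following two conditions hold.

{\rm(A)} For each edge $\{i,j\}$ there is $t\in[-1,1]$ with $E_i\le c(t)$ and
$E_j\le c(-t)$.

{\rm(B)} For each chordless cycle $C$ of odd length $g$,
\begin{equation}\label{B}
\sum_{i\in C}E_i\le g\,G(1/g)\qquad\text{or}\qquad \min_{i\in C}E_i\le c(-1/g).
\end{equation}
Under these conditions, for every $n$ there is a method of length $n$ with
\begin{equation}\label{upper}
\varepsilon_i\le\exp\bigl\{-nE_i+3\beta\sqrt{n\ln M}\bigr\},\qquad i=1,\ldots,M .
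\end{equation}}

The necessity of (B) comes from the following lower bound.

\medskip
{\bf Theorem 2.} {\it Let $C$ be a cycle of odd length $g$ in $\Gamma$, and let
numbers $E_i\ge c(-1/g)$, $i\in C$, have the sum $g\,G(1/g)$. Then for every
method of length $n$ there is $i\in C$ such that
\begin{equation}\label{lower}
\varepsilon_i\ge\frac1{2g}\exp\bigl\{-nE_i-\beta\sqrt{8n\ln(2g)}-2\beta\bigr\}.
\end{equation}}

The chordless cycles of a complete graph are its triangles. Hence Theorem 1 takes
the following form for ordinary decoding.

\medskip
{\bf Corollary 1.} {\it Let $\Gamma$ be complete, $M\ge3$, and
$E_1\ge E_2\ge\ldots\ge E_M>0$. Then $\bfm E$ is achievable if and only if
$E_1\le c(t)$ and $E_2\le c(-t)$ for some $t\in[-1,1]$, and
$$
E_1+E_2+E_3\le3G(1/3)\qquad\text{or}\qquad E_3\le c(-1/3).
$$}

So the reduction to three messages in \eqref{BB} holds throughout the region, and
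the point found in \cite{Bur22} lies inside a flat piece of its boundary.

Next let the exponents be equal and the graph arbitrary. Denote by
$P_{\rm e}(\Gamma,n,p)$ the minimum of $\max_i\varepsilon_i$ over methods of length
$n$, and put
$$
F(\Gamma,p)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(\Gamma,n,p)}.
$$
If the shortest odd cycle has length $g$, the constant vector $E_i=G(1/g)$
satisfies (A) with $t=0$. It satisfies (B), because $G$ decreases on $[0,1]$. On a
shortest odd cycle it also satisfies the assumptions of Theorem 2. This gives the
next statement; its bipartite case follows directly from Theorem 1.

\medskip
{\bf Corollary 2.} {\it If $\Gamma$ is bipartite, then $F(\Gamma,p)=G(0)$. If its
shortest odd cycle has length $g=2h+1$, then
\begin{equation}\label{girth}
F(\Gamma,p)=G(1/g)=-\ln\bigl(p^{h/g}q^{(h+1)/g}+p^{(h+1)/g}q^{h/g}\bigr).
\end{equation}
Moreover, for fixed $p$ we have $P_{\rm e}(\Gamma,n,p)=e^{-nG(1/g)+o(n)}$ even if
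$\Gamma$ and $g$ depend on $n$, provided that $\ln M=o(n)$.}
\medskip

In particular, the bound $G(1/3)$ of \cite{Bur22} is valid exactly for the graphs
that contain a triangle. Every triangle-free graph, whatever its chromatic
number, allows the exponent $G(1/5)$.

Without feedback, the absence of short cycles may be of almost no use. Let
$F^0(\Gamma,p)$ be defined as $F(\Gamma,p)$, but with partitions that do not depend
on the output.

\medskip
{\bf Proposition.} {\it For every nonbipartite graph,
$F^0(\Gamma,p)<F(\Gamma,p)<2F^0(\Gamma,p)$. For each $p$, the constant $2$ cannot
be decreased.}
\medskip

The same arguments solve the problem with adversarial errors. Call a vector
$\bfm\rho=(\rho_1,\ldots,\rho_M)$ \emph{correctable} if for every $\delta>0$ and
all large $n$ there is a method of length $n$ such that $i\in L(\bfm y^n)$ whenever
$\theta_i$ is sent and at most $(\rho_i-\delta)n$ symbols are inverted.

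\medskip
{\bf Theorem 3.} {\it A vector $\bfm\rho$ with positive entries is correctable if
and only if
\begin{equation}\label{tstab}
\rho_i+\rho_j\le1\ \text{ for all edges }\{i,j\},\qquad
\sum_{i\in C}\rho_i\le\frac{|C|-1}2\ \text{ for all odd cycles }C .
\end{equation}}

The inequalities \eqref{tstab} define Chv\'atal's odd-cycle relaxation of the
stable set polytope \cite{Chv}. For a complete graph with $M\ge3$ and equal
$\rho_i$, they give the known threshold $1/3$ \cite{Ber,SW}.

\medskip
{\it Remark 1.} The second alternative in \eqref{B} cannot be dropped. Under
ordinary decoding with $M\ge3$, consider the vector $(c(t),c(-t),\ldots,c(-t))$,
$0\le t<1$, which gives special protection to one message. By \eqref{tangent}
below, $c(t)+2c(-t)>3G(1/3)$ for all $t\ne1/3$. By Corollary 1, the vector is
achievable exactly when $t\ge1/3$. In that range any fixed number of ordinary
messages costs no more than a single one.

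\medskip
{\it Remark 2.} To our knowledge, the region in Theorem 1 was not known even for
ordinary decoding of three messages. Unequal protection of messages is studied in
\cite{BNZ,STD}, mainly for codes of positive rate. Zong \cite{Zong} expresses the
fixed-length feedback reliability function of a general discrete channel with
positive transition probabilities as a limit of values of a game. That result
concerns ordinary decoding with a single exponent. Our proofs do not use
\eqref{BB}. Their remainders are of order $\sqrt n$ for a fixed graph, so they do
not give the constant-factor precision considered in \cite{Bur22} for three
equiprobable messages.

\medskip
{\it Remark 3.} Several of our tools are known. For a triangle, the rule of
Lemma 1 is a variant of Berlekamp's adversary; see \cite{Ber,SW} and
\cite[\S\,3.1]{GZ}. The use of that game to bound error probabilities also goes
back to \cite{Ber}. The method of \S\,4 is Blackwell's approachability scheme
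\cite{Bla} with exponential weights \cite{CL}. Potentials built from powers of
likelihoods were used for feedback codes in \cite{Zig,Bur88,NZ}. The first step of
Lemma 3 is the standard description of bases in generalized network problems
\cite{Dan}. The new steps are the rule for a general odd cycle (Lemma 1), the
reduction of an arbitrary graph to its odd cycles (Lemma 3), and the construction
on a cycle that matches the converse (Lemma 5).

\medskip
Section 2 contains the proof of Theorem 2. In \S\,3 we show how to choose a
partition, and in \S\,4 we use this choice to prove Theorem 1. Theorem 3 is proved
in \S\,5. The Appendix proves the Proposition and extends Theorems 1 and 2 to
other symmetric channels with binary input.

\section{Proof of Theorem 2}

We first record the properties of $G$ and $c$ used in the paper. The function $G$
is even, $G''<0$, $G(1)=0$, and $G(0)\le\beta$. Since $c'(t)=-(1+t)G''(t)$, the
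function $c$ strictly increases on $[-1,1]$, with $c(-1)=0$ and $c(0)=G(0)$. The
tangent to $G$ at $t$ takes the values $c(t)$ and $c(-t)$ at $-1$ and $1$,
respectively. Hence
\begin{equation}\label{tangent}
G(s)\le\frac{1-s}2\,c(t)+\frac{1+s}2\,c(-t),\qquad s,t\in[-1,1],
\end{equation}
with equality exactly when $s=t$. In particular, for $g=2h+1$,
\begin{equation}\label{cyc}
g\,G(1/g)\le h\,c(t)+(h+1)\,c(-t),\quad\text{with equality at }t=1/g .
\end{equation}
On $[0,1]$ the sum $c(t)+c(-t)$ increases, since its derivative is $-2tG''(t)$.
Also, $c(t)-c(-t)=-2G'(t)\le2\beta$.

We shall use Hoeffding's lemma \cite[Lemma A.1]{CL}: if a random variable $\xi$
takes values in an interval of length $l$, then
\begin{equation}\label{hoef}
\mathbf E\,e^{\eta\xi}\le\exp\{\eta\,\mathbf E\,\xi+\eta^2l^2/8\},\qquad \eta>0 .
\end{equation}

Consider now a deterministic game. Partitions $\sigma_1,\ldots,\sigma_n$ are shown
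one at a time. A \emph{rule} answers each of them by a sign
$a_k=a_k(\sigma_1,\ldots,\sigma_k)$. A vertex $i$ gets a negative vote at the
instant $k$ if $\sigma_k(i)\ne a_k$. Let $d_i(k)$ be its number of negative votes
after $k$ instants.

\medskip
{\bf Lemma 1.} {\it Let $r_i$, $i\in S$, be nonnegative integers, where either

{\rm(a)} $S$ is an edge and $\sum_{i\in S}r_i\ge n$, or

{\rm(b)} $S$ is a cycle of length $2h+1$ and $\sum_{i\in S}r_i\ge hn$.

\noindent
Then there is a rule such that, for any sequence of partitions, some edge
$\{i,j\}$ of $S$ has $d_i(n)\le r_i$ and $d_j(n)\le r_j$.}

\medskip
{\bf Proof.} (a) Let $S=\{i,j\}$. Answer $\sigma_k(j)$ at the first
$\min\{r_i,n\}$ instants, and $\sigma_k(i)$ at the remaining ones, of which there
are at most $r_j$.

(b) Put $b_i(k)=r_i-d_i(k)$. For an edge $f=\{i,j\}$ of the cycle put
$$
s_f(k)=b_i(k)+b_j(k)-(n-k).
$$
Agree with the majority of the vertices of $S$ until the first time $m\ge0$ at
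which $s_f(m)\ge0$ for some $f$. During this stage at most $h$ vertices get a
negative vote at each instant, so
\begin{equation}\label{budget}
\sum_{i\in S}b_i(k)\ge h(n-k).
\end{equation}
Such a time $m\le n$ exists: if the stage lasts $n$ instants, then
$\sum_fs_f(n)=2\sum_ib_i(n)\ge0$.

We claim that $b_j(m)\ge0$ for every $j\in S$. For $m=0$ this is assumed. Let
$m>0$. The integers $s_f$ are negative at the time $m-1$ and increase by at most
$1$ in one step. Hence $s_f(m)\le0$ for all $f$. The vertices of $S$ other than $j$
split into $h$ disjoint edges, so $\sum_{i\ne j}b_i(m)\le h(n-m)$. Together with
\eqref{budget}, this proves the claim.

Take an edge $f=\{i,j\}$ with $s_f(m)\ge0$. For the last $n-m$ instants use the
rule (a) with the numbers $b_i(m)$ and $b_j(m)$. $\triangle$

\medskip
{\bf Lemma 2.} {\it Let $S$ and $r_i$ be as in Lemma {\rm1}, and let $0<t\le1$.
For every method of length $n$ there is $i\in S$ such that
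$$
\varepsilon_i\ge\frac1{2|S|}\exp\bigl\{-n\,c(-t)-r_i[c(t)-c(-t)]-\Delta\bigr\},
\qquad \Delta=\beta\sqrt{8n\ln(2|S|)} .
$$}

{\bf Proof.} Apply the rule of Lemma 1 to the partitions $\sigma_k(\bfm y^{k-1})$
of the method. Then $a_k$ is a function of $\bfm y^{k-1}$, and we may define a
distribution $Q$ of the output by
$$
Q(y_k|\bfm y^{k-1})=\frac{e^{\beta ta_ky_k}}{2\cosh\beta t}.
$$
We have
\begin{equation}\label{llr}
\ln\frac{Q(\bfm y^n)}{P_i(\bfm y^n)}
=\sum_{k=1}^n\bigl[G(t)+(ta_k-\sigma_k(i))\beta y_k\bigr].
\end{equation}
Under $Q$, the conditional mean of $\beta y_k$ given $\bfm y^{k-1}$ is
$-a_kG'(t)$. So the conditional mean of the $k$th term of \eqref{llr} is $c(-t)$ if
$\sigma_k(i)=a_k$, and $c(t)$ otherwise. Given $\bfm y^{k-1}$, this term lies in an
interval of length at most $4\beta$.

Apply \eqref{hoef} conditionally at each instant, and then Markov's inequality.
It follows that \eqref{llr} exceeds the sum of the conditional means by more than
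$\Delta$ with $Q$-probability at most
$\exp\{-\Delta^2/(8\beta^2n)\}=1/(2|S|)$. Therefore, with $Q$-probability at least
$1/2$,
\begin{equation}\label{typ}
\ln\frac{Q(\bfm y^n)}{P_i(\bfm y^n)}\le n\,c(-t)+d_i(n)[c(t)-c(-t)]+\Delta
\quad\text{for all }i\in S .
\end{equation}

For every $\bfm y^n$, Lemma 1 gives two adjacent vertices with $d_i(n)\le r_i$. At
least one of them is outside the independent set $L(\bfm y^n)$. Hence there are a
vertex $i\in S$ and a set $\mathcal Y$ of outputs with
$Q(\mathcal Y)\ge1/(2|S|)$ on which \eqref{typ} holds, $d_i(n)\le r_i$, and
$i\notin L(\bfm y^n)$. Since $\varepsilon_i\ge P_i(\mathcal Y)$, the lemma
follows. $\triangle$

\medskip
To prove Theorem 2, let $g=2h+1$ and $t=1/g$, and write
$$
E_i=c(-t)+\rho_i[c(t)-c(-t)],\qquad i\in C .
$$
Then $\rho_i\ge0$, and $\sum_i\rho_i=h$ by \eqref{cyc}. Apply Lemma 2 with $S=C$
and $r_i=\lceil n\rho_i\rceil$. Rounding changes the exponent by at most
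$c(t)-c(-t)\le2\beta$, and we obtain \eqref{lower}. $\triangle$

\section{Choice of the partition}

We say that a partition $\sigma$ \emph{cuts} an edge $\{i,j\}$ if
$\sigma(i)\ne\sigma(j)$. Let $\delta_i$ be the $i$th unit vector of $\mathbb R^M$,
and let $\ip\cdot\cdot$ be the scalar product. Given $\bfm E\in\mathbb R^M$ and a
concave function $\phi$ on $[-1,1]$, denote by $K_\sigma$ the set of probability
vectors $\lambda\in\mathbb R^M$ with
\begin{equation}\label{K}
\ip\lambda{\bfm E}\le\phi\bigl(\ip\lambda\sigma\bigr).
\end{equation}
This set is convex. In \S\,4 we take $\phi=G$. Then \eqref{K} says that the
partition $\sigma$ makes the sum of $\prod_iP_i^{\lambda(i)}$ over outputs decrease
at the required rate.

\medskip
{\bf Lemma 3.} {\it Suppose that

{\rm(i)} for each edge $f$ of $\Gamma$ there is a probability vector $\lambda_f$,
supported in $f$, which lies in $K_\sigma$ whenever $\sigma$ cuts $f$;

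{\rm(ii)} for each odd cycle $C$ of $\Gamma$ there is a probability vector
$\nu_C$, supported in $C$, which lies in $K_\sigma$ whenever $\sigma$ cuts all
edges of $C$ but one.

\noindent
Then every convex combination $\lambda$ of the vectors $\lambda_f$ lies in
$K_\sigma$ for some $\sigma$.}

\medskip
{\bf Proof.} By Carath\'eodory's theorem,
$\lambda=\sum_{f\in H}\mu_f\lambda_f$ for a set $H$ of edges, where $\mu_f>0$,
$\sum_f\mu_f=1$, and the vectors $\lambda_f$, $f\in H$, are affinely independent.
Being probability vectors, they are also linearly independent. Therefore each
connected component of the graph formed by $H$ has no more edges than vertices,
and so has at most one cycle.

The signs $\sigma(i)$ may be chosen separately on different components.
Membership of a vector in $K_\sigma$ depends only on the signs on its support, and
$K_\sigma$ is convex. Hence it suffices to consider a connected $H$. If $H$ is
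bipartite, choose $\sigma$ cutting all its edges and use (i).

Otherwise $H$ has a single cycle $C$, of odd length. The vectors $\lambda_f$ of
the edges of $C$ form a basis of the space of vectors supported in $C$. Thus
$\nu_C=\sum_{f\in H}\alpha_f\lambda_f$, where $\alpha_f=0$ for edges outside $C$.
Some $\alpha_f$ may be negative, but $\sum_f\alpha_f=1$. Let
$$
s=\min\{\mu_f/\alpha_f:\ \alpha_f>0\},
$$
and let the minimum be attained at $f_0$. Then
$$
\lambda=s\,\nu_C+\sum_{f\in H\setminus\{f_0\}}(\mu_f-s\alpha_f)\lambda_f
$$
is a convex combination. The edges of $H\setminus\{f_0\}$ form a tree, so some
$\sigma$ cuts all of them. By (i) and (ii), all vectors in this combination lie in
$K_\sigma$. Hence $\lambda\in K_\sigma$. $\triangle$

\medskip
In the rest of this section $\phi=G$, and $\bfm E$ is a vector with positive
entries satisfying (A) and (B). We verify the assumptions of Lemma 3.

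For an edge $f=\{i,j\}$ take $t$ from (A) and put
\begin{equation}\label{lam}
\lambda_f=\frac{1-t}2\,\delta_i+\frac{1+t}2\,\delta_j .
\end{equation}
The equality case of \eqref{tangent} gives
\begin{equation}\label{lamE}
0\le\ip{\lambda_f}{\bfm E}\le G(t)\le\beta .
\end{equation}
If $\sigma$ cuts $f$, then $\ip{\lambda_f}\sigma=\pm t$. Since $G$ is even, (i)
holds.

For (ii) we need a consequence of (A). If $\{i,j\}$ is an edge and $0\le t\le1$,
then
\begin{equation}\label{pair}
\min\{E_i,E_j\}\ge c(-t)\quad\Longrightarrow\quad E_i+E_j\le c(t)+c(-t).
\end{equation}
Indeed, let $E_i\le c(s)$ and $E_j\le c(-s)$. The assumption in \eqref{pair} gives
$|s|\le t$, and therefore $c(s)+c(-s)\le c(t)+c(-t)$.

\medskip
{\bf Lemma 4.} {\it Condition \eqref{B} holds for every odd cycle of $\Gamma$,
with or without chords.}

\medskip
{\bf Proof.} Use induction on the length $g=2h+1$. Let $C$ have a chord, put
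$t=1/g$, and suppose that $E_i>c(-t)$ for all $i\in C$. The chord and a part of $C$
form an odd cycle $C'$ of length $g'=2h'+1<g$. The other vertices of $C$ split into
$h-h'$ disjoint edges. On $C'$ we have $E_i>c(-t)>c(-1/g')$. By the induction
hypothesis and \eqref{cyc},
$$
\sum_{i\in C'}E_i\le g'G(1/g')\le h'c(t)+(h'+1)c(-t).
$$
Adding \eqref{pair} for the $h-h'$ edges, we get
$\sum_{i\in C}E_i\le h\,c(t)+(h+1)c(-t)=g\,G(1/g)$. $\triangle$

\medskip
{\bf Lemma 5.} {\it Every odd cycle $C$ has a vector $\nu_C$ with the property
{\rm(ii)}.}

\medskip
{\bf Proof.} Let $g$ be the length of $C$. Below, $\sigma$ is any partition that
cuts all edges of $C$ but one. If $\sum_{i\in C}E_i\le g\,G(1/g)$, take the uniform
distribution on $C$ for $\nu_C$. Then $|\ip{\nu_C}\sigma|=1/g$, and \eqref{K}
holds.

Otherwise, by Lemma 4,
\begin{equation}\label{t0}
\min_{i\in C}E_i=c(-t_0)\quad\text{for some }t_0\in[1/g,1).
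\end{equation}
In this case we build $\nu_C$ from two pieces of the cycle.

An \emph{arc} $A$ of length $l=l(A)$, $1\le l\le g$, is a sequence
$i_0,\ldots,i_l$ of consecutive vertices of $C$ in a fixed direction. If $l=g$,
its ends coincide. For $0<t\le1$ we call $A$ a \emph{$t$-arc} if $l$ is odd and
$$
E_{i_0},E_{i_l}\le c(-t),\qquad E_{i_1},\ldots,E_{i_{l-1}}\ge c(-t).
$$
The vector
$$
m_A=\sum_{k=1}^{l}\frac{\delta_{i_{k-1}}+\delta_{i_k}}2
$$
has total mass $l$. A cut edge contributes $0$ to $\ip{m_A}\sigma$, and $A$ has at
most one uncut edge. The inner vertices of a $t$-arc split into $(l-1)/2$ edges to
which \eqref{pair} applies. So every $t$-arc satisfies
\begin{equation}\label{arc}
|\ip{m_A}\sigma|\le1,\qquad
\ip{m_A}{\bfm E}\le\frac{l-1}2\,c(t)+\frac{l+1}2\,c(-t).
\end{equation}

We show that there are $t\in(0,1]$ and two $t$-arcs $A$ and $B$, possibly equal,
such that
\begin{equation}\label{two}
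l(B)\le1/t\le l(A).
\end{equation}
Consider the pairs $(t,A)$ in which $A$ is a $t$-arc and $t\,l(A)\ge1$. By
\eqref{t0}, one such pair consists of $t_0$ and the whole cycle, started at a
vertex with the least $E_i$. Among these pairs choose one with the least $l(A)$.
For this $A$ the admissible values of $t$ form a closed interval; take the least
of them.

If $t\,l(A)=1$, put $B=A$. Let $t\,l(A)>1$. When $t$ decreases, $c(-t)$ increases,
so the conditions at the ends of $A$ are preserved. Since $t$ cannot be decreased,
some inner vertex $j$ of $A$ has $E_j=c(-t)$. This vertex divides $A$ into two
shorter arcs. One of them, $B$, has odd length and is therefore a $t$-arc. The
minimality of $l(A)$ gives $t\,l(B)<1$. This proves \eqref{two}.

Choose $\gamma\in[0,1]$ with $\gamma\,l(A)+(1-\gamma)\,l(B)=1/t$, and put
$$
\nu_C=t\bigl[\gamma\,m_A+(1-\gamma)\,m_B\bigr].
$$
This is a probability vector, and it does not depend on $\sigma$. By \eqref{arc},
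$|\ip{\nu_C}\sigma|\le t$ and
$$
\ip{\nu_C}{\bfm E}\le\frac{1-t}2\,c(t)+\frac{1+t}2\,c(-t)=G(t)
\le G\bigl(\ip{\nu_C}\sigma\bigr).\qquad\triangle
$$

\section{Proof of Theorem 1}

{\it Necessity.} Suppose that (A) fails for an edge $\{i,j\}$. Then the sets
$\{t:c(t)<E_i\}$ and $\{t:c(-t)<E_j\}$ cover $[-1,1]$. They are relatively open,
and they are nonempty because $E_i,E_j>0$. Hence they intersect in a nonempty
relatively open set, which contains some $t\ne0$. Interchanging $i$ and $j$ if
needed, we may assume that $t>0$. Lemma 2 with $r_i=n$ and $r_j=0$ shows that every
method has
$$
\varepsilon_i\ge e^{-nc(t)-O(\sqrt n)}\qquad\text{or}\qquad
\varepsilon_j\ge e^{-nc(-t)-O(\sqrt n)} .
$$
So $\bfm E$ is not achievable.

Suppose that (B) fails for a cycle $C$. Then $E_i>c(-1/g)$ on $C$, and
$$
g\,c(-1/g)<g\,G(1/g)<\sum_{i\in C}E_i .
$$
Hence there are numbers $E_i'$ with $c(-1/g)\le E_i'<E_i$ and
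$\sum_{i\in C}E_i'=g\,G(1/g)$. Theorem 2, applied to these numbers, shows that
$\bfm E$ is not achievable.

\medskip
{\it Sufficiency.} Assume (A) and (B), and let $\lambda_f$ be the vectors
\eqref{lam}. Fix $\eta>0$ and put
$$
w_i(\bfm y^k)=e^{kE_i}P_i(\bfm y^k),\qquad
Z_f(\bfm y^k)=\prod_iw_i(\bfm y^k)^{\lambda_f(i)},\qquad
\Psi(\bfm y^k)=\Bigl(\sum_fZ_f(\bfm y^k)^\eta\Bigr)^{1/\eta},
$$
where the sum is over all edges of $\Gamma$. The method is as follows. After the
output $\bfm y^k$, both sides compute
$$
\mu_f=\Bigl(\frac{Z_f(\bfm y^k)}{\Psi(\bfm y^k)}\Bigr)^{\eta},\qquad
\lambda=\sum_f\mu_f\lambda_f .
$$
The numbers $\mu_f$ sum to $1$. By Lemmas 3 and 5 there is a partition $\sigma$
with
\begin{equation}\label{choice}
\ip\lambda{\bfm E}\le G\bigl(\ip\lambda\sigma\bigr).
\end{equation}
The first such partition in a fixed order is used as $\sigma_{k+1}$. At the end
the receiver names the set
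$$
L(\bfm y^n)=\{i:\ w_i(\bfm y^n)>w_j(\bfm y^n)\text{ for all neighbors $j$ of $i$}\},
$$
which is independent.

If $i\notin L(\bfm y^n)$, then $w_i\le w_j$ for some edge $f=\{i,j\}$, and so
$w_i\le Z_f\le\Psi$. Hence
\begin{equation}\label{errPsi}
e^{nE_i}\varepsilon_i\le\sum_{\bfm y^n}\Psi(\bfm y^n).
\end{equation}
We bound the growth of this sum in one step. For $y=\pm1$,
$$
Z_f(\bfm y^k,y)=Z_f(\bfm y^k)\,\frac{e^{\xi_f(y)}}{2\cosh\beta},\qquad
\xi_f(y)=\ip{\lambda_f}{\bfm E}+\beta y\ip{\lambda_f}\sigma .
$$
By \eqref{lamE}, $-\beta\le\xi_f(y)\le2\beta$. Apply \eqref{hoef} to the
distribution $\mu$ on the edges. We get
$$
\frac{\Psi(\bfm y^k,y)}{\Psi(\bfm y^k)}
=\frac1{2\cosh\beta}\Bigl(\sum_f\mu_fe^{\eta\xi_f(y)}\Bigr)^{1/\eta}
\le\frac{\exp\{\ip\lambda{\bfm E}+\beta y\ip\lambda\sigma+9\eta\beta^2/8\}}
{2\cosh\beta}.
$$
Summing over $y$ and using \eqref{G} and \eqref{choice}, we obtain
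$$
\sum_{y=\pm1}\frac{\Psi(\bfm y^k,y)}{\Psi(\bfm y^k)}
\le\exp\bigl\{\ip\lambda{\bfm E}-G(\ip\lambda\sigma)+9\eta\beta^2/8\bigr\}
\le e^{9\eta\beta^2/8}.
$$
At $k=0$ we have $\Psi\le M^{2/\eta}$. Therefore \eqref{errPsi} gives
$$
e^{nE_i}\varepsilon_i\le
\exp\Bigl\{\frac{2\ln M}\eta+\frac{9n\eta\beta^2}8\Bigr\}.
$$
With $\eta=\frac4{3\beta}\sqrt{(\ln M)/n}$ this is \eqref{upper}. $\triangle$

\section{Proof of Theorem 3}

Suppose that \eqref{tstab} fails for an edge or an odd cycle $S$. Since all
$\rho_i$ are positive, for a small $\delta>0$ and all large $n$ the integers
$r_i=\lfloor(\rho_i-\delta)n\rfloor$, $i\in S$, satisfy the assumptions of
Lemma 1. Given any method, define an output recursively by $y_k=a_k$. For two
adjacent vertices $i$ and $j$, this output can arise from $\theta_i$ with at most
$r_i$ inversions and from $\theta_j$ with at most $r_j$ inversions. The set
$L(\bfm y^n)$ cannot contain both vertices, so $\bfm\rho$ is not correctable.

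Conversely, assume \eqref{tstab}. Apply Lemma 3 with $\bfm E=\bfm\rho$ and
$\phi(t)=(1-|t|)/2$, taking uniform distributions on $f$ and on $C$ for
$\lambda_f$ and $\nu_C$. Its assumptions are then exactly the inequalities
\eqref{tstab}.

Now let $d_i(k)$ be the number of instants $l\le k$ with $\sigma_l(i)\ne y_l$, and
let $\bfm d(k)$ be the vector of these numbers. Put
$$
U_f(k)=\ip{\lambda_f}{k\bfm\rho-\bfm d(k)},\qquad
\Phi(k)=\sum_fe^{\eta U_f(k)},\qquad \mu_f=e^{\eta U_f(k)}/\Phi(k).
$$
As $\sigma_{k+1}$ use a partition $\sigma$ for which
$\lambda=\sum_f\mu_f\lambda_f$ lies in $K_\sigma$. For either output $y$, the
increments
$$
U_f(k+1)-U_f(k)=\ip{\lambda_f}{\bfm\rho}-\frac{1-y\ip{\lambda_f}\sigma}2
$$
lie in $[-1,1/2]$, and their $\mu$-average is nonpositive by \eqref{K}. So
\eqref{hoef} gives $\Phi(n)\le M^2e^{9n\eta^2/32}$. Taking
$\eta=\frac83\sqrt{(\ln M)/n}$, we get $U_f(n)\le\frac32\sqrt{n\ln M}$ for every
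edge and every output. Hence the set
$$
L(\bfm y^n)=\Bigl\{i:\ d_i(n)<n\rho_i-\tfrac32\sqrt{n\ln M}\Bigr\}
$$
is independent. If $\theta_i$ is sent, $d_i(n)$ is the number of inversions. Thus
$\bfm\rho$ is correctable. $\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of the Proposition.} Without feedback each message has a fixed
codeword. If the codewords of adjacent vertices $i$ and $j$ are at Hamming
distance $d$, then
$$
\varepsilon_i+\varepsilon_j\ge\sum_{\bfm y^n}\min\{P_i(\bfm y^n),P_j(\bfm y^n)\}
\ge\binom d{\lfloor d/2\rfloor}p^{\lceil d/2\rceil}q^{\lfloor d/2\rfloor}
\ge\frac p{n+1}\,e^{-dG(0)} .
$$
Suppose that no partition cuts more than a fraction $\kappa$ of the edges of some
subgraph of $\Gamma$. Averaging over these edges, we find one with $d\le\kappa n$.
Hence
\begin{equation}\label{plot}
F^0(\Gamma,p)\le\kappa\,G(0).
\end{equation}
For a shortest odd cycle, $\kappa=1-1/g$. Strict concavity and $G(1)=0$ give
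$(1-1/g)G(0)<G(1/g)$. So $F^0(\Gamma,p)<F(\Gamma,p)$ by \eqref{girth}.

On the other hand, use all $2^M$ partitions in cyclic order. Then all distances
$d_{ij}$ between codewords are $n/2+O(1)$. Maximum likelihood decoding and the
Bhattacharyya bound give $\varepsilon_i\le\sum_{j\ne i}e^{-d_{ij}G(0)}$. Therefore
$2F^0(\Gamma,p)\ge G(0)>F(\Gamma,p)$.

It remains to show that the constant $2$ is sharp. By \cite{LPS}, for each prime
$\ell\equiv1\pmod4$ there are nonbipartite $(\ell+1)$-regular graphs of
arbitrarily large girth whose adjacency matrix $A$ has all eigenvalues at least
$-2\sqrt\ell$. In such a graph a partition $\sigma$ cuts the fraction
$$
\frac12-\frac{\ip\sigma{A\sigma}}{2(\ell+1)M}\le\frac12+\frac{\sqrt\ell}{\ell+1}
$$
of the edges. Let $\ell$ and the girth tend to infinity. Then
$F^0(\Gamma,p)\to G(0)/2$ by \eqref{plot} and the preceding paragraph, while
$F(\Gamma,p)\to G(0)$ by \eqref{girth}. $\triangle$

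\medskip
{\bf Other symmetric channels.} Consider a channel with inputs $\pm1$, a finite
output alphabet and positive transition probabilities. Assume that its two rows
are distinct and are interchanged by a permutation of the outputs. Write
$W(y|x)=m(y)e^{x\tau(y)}$ and put
$$
\beta=\max_y|\tau(y)|,\qquad G(t)=-\ln\sum_ym(y)e^{t\tau(y)},\qquad
c(t)=G(t)-(1+t)G'(t).
$$
Then Theorems 1 and 2 hold as stated. Indeed, $G$ is even, $G''<0$, $G(1)=0$ and
$|G'|\le\beta$, which gives all the properties listed at the beginning of \S\,2.
In Lemma 2 take $Q(y|\bfm y^{k-1})=m(y)e^{ta_k\tau(y)+G(t)}$; under this
distribution $\tau(y)$ has the mean $-a_kG'(t)$. In \eqref{llr} and in \S\,4
replace $\beta y$ by $\tau(y)$, replace $1/(2\cosh\beta)$ by $m(y)$, and sum over
the whole output alphabet. No other step involves the channel. $\triangle$

\begin{thebibliography}{99}\small

\bibitem{Ber} Berlekamp, E.R., Block Coding with Noiseless Feedback,
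{\it PhD Thesis}, MIT, 1964.

\bibitem{Bur22} Burnashev, M.V., On the Reliability Function for a BSC with
Noiseless Feedback at Zero Rate, {\it Probl. Inf. Transm.}, 2022, vol.~58, no.~3.

\bibitem{Wit} Witsenhausen, H.S., The Zero-Error Side Information Problem and
Chromatic Numbers, {\it IEEE Trans. Inform. Theory}, 1976, vol.~22, no.~5,
pp.~592--593.

\bibitem{Hoe} Hoeffding, W., Asymptotically Optimal Tests for Multinomial
Distributions, {\it Ann. Math. Statist.}, 1965, vol.~36, no.~2, pp.~369--401.

\bibitem{Hay} Hayashi, M., Discrimination of Two Channels by Adaptive Methods and
Its Application to Quantum System, {\it IEEE Trans. Inform. Theory}, 2009,
vol.~55, no.~8, pp.~3807--3820.

\bibitem{Chv} Chv\'atal, V., On Certain Polytopes Associated with Graphs,
{\it J. Combin. Theory Ser.~B}, 1975, vol.~18, no.~2, pp.~138--154.

\bibitem{SW} Spencer, J. and Winkler, P., Three Thresholds for a Liar,
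{\it Combin. Probab. Comput.}, 1992, vol.~1, no.~1, pp.~81--93.

\bibitem{BNZ} Borade, S., Nakibo\u{g}lu, B., and Zheng, L., Unequal Error
Protection: An Information Theoretic Perspective, arXiv:0803.2570, 2008.

\bibitem{STD} Shkel, Y.Y., Tan, V.Y.F., and Draper, S.C., Unequal Message
Protection: Asymptotic and Non-Asymptotic Tradeoffs, arXiv:1405.0891, 2014.

\bibitem{Zong} Zong, Y., Fixed-Length Feedback Reliability of Finite Discrete
Memoryless Channels, arXiv:2612.28071, 2026.

\bibitem{GZ} Gupta, M. and Zhang, R.Y., List Decoding Bounds for Binary Codes with
Noiseless Feedback, arXiv:2410.01951, 2024.

\bibitem{Bla} Blackwell, D., An Analog of the Minimax Theorem for Vector Payoffs,
{\it Pacific J. Math.}, 1956, vol.~6, no.~1, pp.~1--8.

\bibitem{CL} Cesa-Bianchi, N. and Lugosi, G., {\it Prediction, Learning, and
Games}, Cambridge Univ. Press, 2006.

\bibitem{Zig} Zigangirov, K.Sh., Upper Bounds for the Error Probability for
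Channels with Feedback, {\it Probl. Inf. Transm.}, 1970, vol.~6, no.~2.

\bibitem{Bur88} Burnashev, M.V., On the Reliability Function of a Binary
Symmetrical Channel with Feedback, {\it Probl. Inf. Transm.}, 1988, vol.~24, no.~1.

\bibitem{NZ} Nakibo\u{g}lu, B. and Zheng, L., Upper Bounds to Error Probability
with Feedback, {\it Proc. IEEE Int. Symp. on Information Theory}, 2009.

\bibitem{Dan} Dantzig, G.B., {\it Linear Programming and Extensions}, Princeton
Univ. Press, 1963.

\bibitem{LPS} Lubotzky, A., Phillips, R., and Sarnak, P., Ramanujan Graphs,
{\it Combinatorica}, 1988, vol.~8, no.~3, pp.~261--277.

\end{thebibliography}

\end{document}
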